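\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{aux}{Auxiliary Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rvec}{rvec}
\newcommand{\fin}{\hfill$\nabla$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{#1:}}\ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Robust Linear Estimation over $\Hh_\infty$ and $\Hh_p$ Balls:\\
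Limiting Average Cost and Typical Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corr\^ea and L\'opez-Flores derived average estimation costs over $\Hh_2$ balls
as limits of uniform averages over finite impulse responses of growing length.
For an $\Hh_\infty$ ball of channel models they used the average over a larger
$\Hh_2$ ball instead. It is proved here that the limit exists for $\Hh_p$ balls,
for every $2\le p\le\infty$ and any fixed channel size $m_v\times m_y$. It equals
the nominal cost plus a quadratic penalty whose weight depends only on $p$, $m_v$
and $m_y$. For $p=\infty$ the weight is not found in closed form, but it lies
between $1/(25(m_v+m_y))$ and $1/(m_v+m_y)$, whereas the earlier criterion uses
$1/m_v$. The averages converge at a polynomial rate, and the cost concentrates
exponentially around the limit. The same limit is obtained from all priors whose
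entropy relative to the uniform one is sublinear in the length. Given the weight,
average cost/worst-case constraint design over a fixed linear class of estimators
remains a semidefinite program. For non-singular noise, its solution either is the
minimax estimator or outperforms it on all but an exponentially small fraction of
the ball. An example shows that the earlier criterion can have the opposite effect.
\end{abstract}

\section*{Notation}
\begin{itemize}\itemsep1pt
\item Channels are $m_v\times m_y$; $d=m_vm_y$ and $m=m_v+m_y$.
\item $X(\omega)$ stands for $X(e^{j\omega})$, and $\int f$ for
$(2\pi)^{-1}\int_0^{2\pi}f(\omega)\,d\omega$.
\item $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, and
$|A|_p^p=\tr(A^*A)^{p/2}$. The vector $\rvec A$ lists the entries of $A$ row by row.
\item $\|X\|_p^p=\int|X|_p^p$, $\|X\|_\infty=\sup_\omega\|X(\omega)\|$ and
$\langle X,Y\rangle=\int\tr X^*Y$. For $p=2$ and $p=\infty$ these are the usual
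$\Hh_2$ and $\Hh_\infty$ norms.
\item A finite impulse response (FIR) with $n$ taps is
$X(\omega)=\sum_{k=0}^{n-1}X_ke^{-jk\omega}$; $k$ is the \emph{lag} of $X_k$.
\item $\B_n$ is the set of $m_v\times m_y$ FIRs with $n$ real taps and
$\|X\|_p\le1$. $\K_n$ is its counterpart with complex taps.
\item $h$ is differential entropy and $D(\cdot\|\cdot)$ is relative entropy, in nats.
The \emph{deficit} of a law $\nu$ on a convex body $K$ is
$\Delta(\nu)=\log\vol K-h(\nu)$, its relative entropy with respect to the uniform
law on $K$. The deficit of a random vector is that of its law.
\item $\Wd$ is the $1$-Wasserstein distance on the line, and $\Lambda(t)=t-1-\log t$.
\end{itemize}

\tableofcontents

\section{Introduction}

A minimax estimator is tuned to the least favourable members of an uncertainty set,
and it may perform needlessly badly on the others. One remedy is to minimize an
average of the error while keeping its worst case below a prescribed level.
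Corr\^ea and L\'opez-Flores [1], building on the minimax design of [2], developed
this ``average cost/worst-case constraint'' (a/w) approach for balls of
frequency-responses. Such a ball carries no uniform distribution. They therefore
averaged over the FIRs of a given length in the ball and let the length grow. They
evaluated the limit for $\Hh_2$ balls [1, Propositions 3.2 and 3.3] and converted
the resulting design problems into semidefinite programs (SDPs).

Their calculation uses polar coordinates and is confined to ellipsoids. For the
$\Hh_\infty$ ball, the standard description of unmodelled dynamics, [1] uses the
average over an enclosing $\Hh_2$ ball. This leaves open whether the averages over
the $\Hh_\infty$ ball converge, and whether the substitute ranks estimators correctly.

Both questions are answered here. The limit formula of [1] is extended from $p=2$
to all $2\le p\le\infty$. It is also strengthened: it describes the error at nearly
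every model in the ball, and it holds for a wide class of priors. For $p=\infty$,
the substitute overweights the uncertainty by a factor of at least $1+m_y/m_v$.
This can lead to an estimator that loses to the minimax one both in the worst case
and on nearly all of the uncertainty set. The limiting criterion is free of this
defect and leads to an SDP of the same size.

Filters that minimize an averaged mean-square error were studied in [3], where the
second-order statistics of the model error are part of the data. Here these
statistics must be derived from the norm bound. Sampling from subsets of
$\Hh_\infty$ is treated in [4]. The volume of sets of peak-limited, band-limited
scalar signals is bounded in [5] and estimated in [6], in connection with channel
capacity. Convergence of the uniform averages over $\Hh_\infty$ balls of FIRs does
not appear to have been established before, even for scalar channels.

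For $p<\infty$ the balls are uniformly convex, so concentration at a fixed length is
classical [7], [8], and the new point is convergence. For $p=\infty$ both have to be
proved. The recent variance bounds for quadratic forms of log-concave vectors [9],
[10] involve the spectrum of the covariance matrix, which is unknown here, and they
do not compare different lengths. The proof below starts from a transport inequality
of Cordero-Erausquin and Gozlan [11] (see also [12]), which controls conditional
laws up to translations. A contact estimate for the $\Hh_\infty$ ball then excludes
the translations. Conditioning on a few random noisy observations is a device known
from [13], and the comparison of lengths adapts the gluing arguments used for
thermodynamic limits [14].

Section 2 describes the estimation problems. Section 3 contains the main result and
the average criteria that follow from it. Design is treated in Section 4 and
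point-wise performance in Section 5. All proofs are collected in the Appendix.

\section{Background and Problem Formulation}

All given frequency-responses and estimators are causal, stable and real-rational.
Weights are square and have causal, stable inverses, and all radii are positive.

\subsection{Mean-Square Estimation}

An estimator $G$ observes $Hy+v$ and estimates $H_Iy$. The signals $y$ and $v$ are
independent, zero-mean and stationary, with spectral densities $\phi_y\phi_y^*$ and
$\phi_v\phi_v^*$. The mean-square error (MSE) is
\begin{equation}\label{mse}
\J(G;H)=\|(H_I-GH)\phi_y\|_2^2+\|G\phi_v\|_2^2 .
\end{equation}
The channel is known to satisfy $\|(H-H_0)W\|_p\le\gamma$. As in [1], averages are
taken over channels whose weighted perturbation is an FIR, namely
\begin{equation}\label{chan}
H_X=H_0+\gamma XW^{-1},\qquad X\in\B_n .
\end{equation}
Put $\phi_1=W^{-1}\phi_y$. For $p=2$ and $X$ uniform on $\B_n$,
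[1, Proposition 3.2] states that
\begin{equation}\label{old}
\lim_{n\to\infty}\E\,\J(G;H_X)=\J(G;H_0)+\frac{\gamma^2}{m_vm_y}\,
\|G\otimes\phi_1^{\mathrm T}\|_2^2 .
\end{equation}

\subsection{Robust $\Hh_\infty$ Estimation}

In this problem $p=\infty$ in (\ref{chan}), and the signals are deterministic.
The error is
\[
e=(H_I-GH_X)W_y^{-1}\bar y-GW_v^{-1}\bar v,\qquad
\|\bar y\|_2\le\gamma_y,\quad\|\bar v\|_2\le\gamma_v .
\]
Let $\mathcal U_n$ be the set of triples $(X,\bar y,\bar v)$ of real FIRs with $n$
taps that obey the three norm bounds. Whenever this problem is considered, $\J$ and
$\phi_1$ are formed with
\begin{equation}\label{spec}
\phi_y=(\gamma_y/\sqrt{m_y})\,W_y^{-1},\qquad
\phi_v=(\gamma_v/\sqrt{m_v})\,W_v^{-1}.
\end{equation}
In this notation, the substitute criterion of [1, Subsection 3.3] is
\begin{equation}\label{sub}
\eta^b(G)=\J(G;H_0)+\frac{\gamma^2}{m_v}\,\|G\otimes\phi_1^{\mathrm T}\|_2^2 .
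\end{equation}
The quantity it stands in for is the limit of the average of $\|e\|_2^2$ over
$\mathcal U_n$.

\section{Average Performance Criteria}

\subsection{Average MSE over $\Hh_p$ Balls}

The MSE is a quadratic function of $X$ that acts frequency by frequency.
Accordingly, call $F$ a \emph{test functional} if
\[
F(X)=\int\big(x^*Qx+\re b^*x\big),\qquad x(\omega)=\rvec X(\omega),
\]
where $Q$ and $b$ are measurable, $Q(\omega)$ is Hermitian, $\|Q(\omega)\|\le1$ and
$\|b(\omega)\|\le1$. Write $\Tr F=\int\tr Q$. The main result of the paper is the
following.

\begin{proposition}\label{main}
Let $2\le p\le\infty$. There are constants $\kappa_p\ge0$, $C>0$ and $\beta>0$,
depending only on $(p,m_v,m_y)$, such that
\begin{equation}\label{maineq}
\big|\E_\nu F-\kappa_p\Tr F\big|\le C\Big(\frac{1+\Delta(\nu)}{n}\Big)^{\beta}
\end{equation}
for every $n\ge1$, every test functional $F$ and every law $\nu$ on $\B_n$.
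Moreover, $\kappa_2=1/(m_vm_y)$.\fin
\end{proposition}

Taking $F(X)=\|X\|_2^2$ shows that $\kappa_p$ is the limit of $\E\|X\|_2^2/d$ for
$X$ uniform on $\B_n$. Now define
\begin{equation}\label{eta}
\eta_p(G)=\J(G;H_0)+\kappa_p\,\gamma^2\,\|G\otimes\phi_1^{\mathrm T}\|_2^2
\end{equation}
and
\[
L(G)=\gamma^2\|G\|_\infty^2\|\phi_1\|_\infty^2
+2\gamma\sup_\omega\|[G^*(H_I-GH_0)\phi_y\phi_1^*](\omega)\|_F .
\]

\begin{proposition}\label{avg}
Let $2\le p\le\infty$ and let $C$, $\beta$ be as above. There is $c>0$, depending
only on $(p,m_v,m_y)$, such that the following hold for all $G$ and $n$.

\noindent\textbf{(a)} For every law $\nu$ on $\B_n$,
\[
|\E_\nu\J(G;H_X)-\eta_p(G)|\le C\,L(G)\big((1+\Delta(\nu))/n\big)^\beta .
\]
In particular, the uniform averages converge to $\eta_p(G)$. So do the averages
under any laws $\nu_n$ with $\Delta(\nu_n)=o(n)$.

\noindent\textbf{(b)} For $X$ uniform on $\B_n$ and every $\eps>0$,
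\[
\mathbb P\{|\J(G;H_X)-\eta_p(G)|>\eps L(G)\}\le6\exp(-cn\eps^{1/\beta}).
\]
\fin
\end{proposition}

\begin{remark}
Formula \emph{(\ref{old})} follows from (a) with $p=2$ and $\Delta(\nu)=0$.
Part (a) also covers any prior whose density is at most $e^{o(n)}$ times the uniform
one. An example is the uniform law on a subset of $\B_n$ of relative volume
$e^{-\sqrt n}$.\fin
\end{remark}

\subsection{The Weight for $\Hh_\infty$ Balls}

The next result determines $\kappa_\infty$ within an absolute factor for all channel
sizes, and asymptotically for very tall or very wide channels.

\begin{proposition}\label{weight}
For all $m_v,m_y\ge1$,
\[
\frac1{25(m_v+m_y)}\le\kappa_\infty\le\frac1{m_v+m_y}.
\]
Moreover, $(m_v+m_y)\kappa_\infty\to1$ as $m_v/m_y\to0$ and as
$m_v/m_y\to\infty$.\fin
\end{proposition}

\subsection{Average Criterion for the Robust $\Hh_\infty$ Problem}

Signals and channels can now be averaged jointly, with no enlargement of the
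uncertainty set.

\begin{proposition}\label{joint}
In the problem of Subsection 2.2, fix $G$ and let $(X,\bar y,\bar v)$ be uniform on
$\mathcal U_n$. Let $\eta_\infty$ be given by \emph{(\ref{eta})} and
\emph{(\ref{spec})}. Then
\[
\E\|e\|_2^2=\eta_\infty(G)+O(n^{-\beta}).
\]
For each $\eps>0$, the probability that $|\,\|e\|_2^2-\eta_\infty(G)|>\eps$ tends to
zero exponentially in $n$.\fin
\end{proposition}

\begin{remark}
The criteria \emph{(\ref{sub})} and \emph{(\ref{eta})} differ only in the weight of
the last term. By Proposition \ref{weight}, the ratio of the two weights lies between
$1+m_y/m_v$ and $25(1+m_y/m_v)$. It is at least $2$ for square channels, and it is
unbounded as $m_y/m_v$ grows.\fin
\end{remark}

\section{Robust Estimation Based on the Limiting Criterion}

Consider estimators $G=\Theta Y$, where $Y$ is a fixed frequency-response with $m_v$
columns and $\Theta$ is a real matrix. Let $\Theta$ range over a set $\mathcal T$
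described by linear matrix inequalities, possibly with auxiliary variables. The
worst-case constraints in [1, Propositions 5.2 and 5.4] have this form. Define
\[
M=\int\left\{
\begin{bmatrix}H_I\\-YH_0\end{bmatrix}\phi_y\phi_y^*
\begin{bmatrix}H_I\\-YH_0\end{bmatrix}^*
+\begin{bmatrix}0\\Y\end{bmatrix}
\big(\phi_v\phi_v^*+\kappa_p\gamma^2\|\phi_1\|_F^2I\big)
\begin{bmatrix}0\\Y\end{bmatrix}^*\right\}.
\]

\begin{proposition}\label{sdp}
\textbf{(a)} Minimizing $\eta_p(\Theta Y)$ over $\mathcal T$ is equivalent to the SDP
\[
\min_{\Theta\in\mathcal T,\ P=P^{\mathrm T}}\tr P\quad\text{subject to}\quad
\begin{bmatrix}P&[\,I\ \ \Theta\,]M^{1/2}\\
M^{1/2}[\,I\ \ \Theta\,]^{\mathrm T}&I\end{bmatrix}\ge0 .
\]
\textbf{(b)} Let $p=\infty$, and let $\widehat\Theta$ solve this SDP with
$\kappa_\infty$ replaced by some $\hat\kappa>0$. Then
\[
\eta_\infty(\widehat\Theta Y)\le
\max\{\hat\kappa/\kappa_\infty,\ \kappa_\infty/\hat\kappa\}\,
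\inf_{\Theta\in\mathcal T}\eta_\infty(\Theta Y).
\]
\fin
\end{proposition}

\begin{remark}
The weight $\kappa_\infty$ does not depend on the nominal model, the weights or the
spectra. It has to be approximated only once for each channel size. The choice
$\hat\kappa=1/(m_v+m_y)$ needs no computation and always gives a smaller factor in
(b) than the choice $\hat\kappa=1/m_v$ of \emph{[1]}.\fin
\end{remark}

\section{Comparing Robust Estimators}

\subsection{Size of the Improvement Set}

For $\Hh_2$ balls, [1, Proposition 6.1] bounds from below the fraction of each
diameter on which an estimator beats the minimax one. The volume fraction is assessed
there by simulation, and the reported frequencies increase with the FIR length. Its
limit can now be identified, for all the balls considered here.

\begin{proposition}\label{zero}
\textbf{(a)} Let $2\le p\le\infty$ and $\eta_p(G_1)<\eta_p(G_2)$. Then
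$\J(G_1;H_X)<\J(G_2;H_X)$ on a fraction at least $1-C_1e^{-c_1n}$ of the volume of
$\B_n$, where $C_1,c_1>0$ do not depend on $n$. In the problem of Subsection 2.2,
the same holds for $\|e\|_2^2$ on $\mathcal U_n$.

\noindent\textbf{(b)} Suppose that $\phi_v\phi_v^*>0$ at all frequencies. Let
$G_{av}$ minimize $\eta_p$ over a convex set of estimators that contains a minimax
estimator $G_M$. Then either $G_{av}=G_M$, or (a) applies with
$(G_1,G_2)=(G_{av},G_M)$.\fin
\end{proposition}

\subsection{An Example}

Part (b) fails if $\eta^b$ is minimized in place of $\eta_\infty$. In the problem of
Subsection 2.2, take identity weights and
\[
m_v=1,\quad m_y=2,\quad H_I=H_0=[\,1\ \ 0\,],\quad
\gamma_y=1,\quad\gamma_v=0.05,\quad\gamma=0.3 .
\]
The data have no dynamics, and the estimators are taken to be constant gains $g$.
A gain is admissible if its worst-case squared error is at most twice the minimum.

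\begin{proposition}\label{ex}
In this example the minimax gain is $g_M=1$, and the admissible minimizer of $\eta^b$
is $g_b=200/237$. The gain $g_b$ has a larger worst-case error than $g_M$. It also
has a larger error than $g_M$ on all but an exponentially small fraction of
$\mathcal U_n$. The admissible minimizer of $\eta_\infty$ has a smaller worst-case
error than $g_b$, and it beats both $g_M$ and $g_b$ on all but an exponentially small
fraction of $\mathcal U_n$.\fin
\end{proposition}

\section{Concluding Remarks}

The limiting average cost of [1] has been shown to exist for all $\Hh_p$ balls with
$2\le p\le\infty$, and to describe the error at nearly every long FIR in the ball.
For robust $\Hh_\infty$ estimation this replaces a conservative criterion by the
limit itself, without enlarging the design problem.

No closed form for $\kappa_p$ is obtained when $p>2$. The exponent given by the proof
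is small: $\beta=1/(72m+81)$ for $p=\infty$. The bounds are therefore asymptotic and
give no useful numerical guarantee for short FIRs. The range $1\le p<2$ is not
treated, and the worst-case constraints and estimator classes of [1] are used
unchanged.

\section{References}
\begin{itemize}\itemsep0pt
\item[{[1]}] G. O. Corr\^ea and M. M. L\'opez-Flores, ``Robust linear estimation with
non-parametric uncertainty: average and worst-case performance (full version)'',
arXiv:2007.15090, 2020.
\item[{[2]}] G. O. Corr\^ea, ``Robust MIMO equalization for non-parametric channel
model uncertainty'', \emph{IEEE Trans. Signal Process.}, vol. 62, pp. 1335--1347, 2014.
\item[{[3]}] M. Sternad and A. Ahl\'en, ``Robust filtering and feedforward control
based on probabilistic descriptions of model errors'', \emph{Automatica}, vol. 29,
pp. 661--679, 1993.
\item[{[4]}] M. Sznaier, C. M. Lagoa and M. C. Mazzaro, ``An algorithm for sampling
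subsets of $\Hh_\infty$ with applications to risk-adjusted performance analysis and
model (in)validation'', \emph{IEEE Trans. Automat. Contr.}, vol. 50, pp. 410--416, 2005.
\item[{[5]}] S. Haghighatshoar, P. Jung and G. Caire, ``Capacity and
degree-of-freedom of OFDM channels with amplitude constraint'', arXiv:1605.02495, 2016.
\item[{[6]}] M. Peleg and S. Shamai, ``On the capacity of the peak limited and band
limited channel'', arXiv:2410.04912, 2024.
\item[{[7]}] M. Gromov and V. D. Milman, ``Generalization of the spherical
isoperimetric inequality to uniformly convex Banach spaces'', \emph{Compositio Math.},
vol. 62, pp. 263--282, 1987.
\item[{[8]}] J. Arias-de-Reyna, K. Ball and R. Villa, ``Concentration of the distances
in finite dimensional normed spaces'', \emph{Mathematika}, vol. 45, pp. 245--252, 1998.
\item[{[9]}] Y. Chen and B. Klartag, ``Digesting the proof of the sharp thin-shell
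inequality'', arXiv:2607.23307, 2026.
\item[{[10]}] B. Letwin, ``The KLS constant is $O(\log^{1/4}n)$'', arXiv:2607.24164, 2026.
\item[{[11]}] D. Cordero-Erausquin and N. Gozlan, ``Transport proofs of weighted
Poincar\'e inequalities for log-concave distributions'', arXiv:1407.3217, 2014.
\item[{[12]}] B. Klartag, ``Concentration of measures supported on the cube'',
arXiv:1208.1125, 2012.
\item[{[13]}] A. Montanari, ``Estimating random variables from random sparse
observations'', \emph{Eur. Trans. Telecommun.}, vol. 19, pp. 385--403, 2008.
\item[{[14]}] D. Ruelle, \emph{Statistical Mechanics: Rigorous Results}, Benjamin, 1969.
\item[{[15]}] S. G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave
probability measures'', \emph{Ann. Probab.}, vol. 27, pp. 1903--1921, 1999.
\item[{[16]}] C. A. McCarthy, ``$c_p$'', \emph{Israel J. Math.}, vol. 5, pp. 249--271, 1967.
\item[{[17]}] P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial
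Inequalities}, Springer, 1995.
\item[{[18]}] R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University
Press, 2018.
\item[{[19]}] T. Royen, ``A simple proof of the Gaussian correlation conjecture
extended to some multivariate gamma distributions'', \emph{Far East J. Theor. Stat.},
vol. 48, pp. 139--145, 2014.
\end{itemize}

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof Outline}

On the complex ball $\K_n$, symmetry gives the formula of Proposition \ref{main} for
the uniform law, with a weight $\kappa(n)$ that depends on $n$. Auxiliary
Propositions 1--3 show that every law of small deficit has nearly the same averages.
Auxiliary Proposition 4 shows that small deficit survives a nearly isometric linear
map between two bodies. It is applied twice. Gluing many short FIRs into a long one
proves that $\kappa(n)$ converges. Gluing two real FIRs into a complex one carries
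the result over to $\B_n$.

\subsection*{Proofs}

Until the end of the proof of Proposition \ref{avg}, $C$ and $c$ denote positive
constants that depend only on $(p,m_v,m_y)$ and may change from line to line. Complex
spaces are regarded as real Euclidean spaces, so $\K_n$ has dimension $2dn$. Its
uniform law is denoted by $\mu$. For $2\le p\le\infty$ and an FIR with $n$ taps,
\begin{equation}\label{round}
\|X\|_2\le\sqrt d\,\|X\|_p,\qquad
\|X\|_p\le\sup_\omega\|X(\omega)\|_F\le\sqrt n\,\|X\|_2 .
\end{equation}
For a test functional and any square-integrable $X$, $Z$,
\begin{equation}\label{lip}
|F(X)-F(Z)|\le(1+\|X\|_2+\|Z\|_2)\,\|X-Z\|_2 .
\end{equation}
In particular, $|F|\le C$ on $\K_n$.

Let $\mathcal G$ be the compact group of orthogonal maps
$X\mapsto U_1X(\cdot+\vartheta)U_2$, with $U_1,U_2$ unitary and $\vartheta$ real.
It preserves $\mu$. Hence the law of $x(\omega)=\rvec X(\omega)$ under $\mu$ does not
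depend on $\omega$. Invariance under diagonal unitaries and permutations gives
$\E x=0$ and $\E xx^*=\kappa(n)I$ for some $\kappa(n)\in[0,1]$. Thus
\begin{equation}\label{white}
\E_\mu F=\kappa(n)\Tr F .
\end{equation}

For unit vectors $u\in\mathbb C^{m_v}$ and $z\in\mathbb C^{m_y}$, identify the triple
$\ell=(\omega,u,z)$ with the linear form $\ell(X)=\re u^*X(\omega)z$. Then
$\|X\|_\infty=\sup_\ell\ell(X)$. Let $\sigma$ be the uniform law on the triples.
The first auxiliary result says that a law of small deficit comes close to most of
the hyperplanes $\ell=1$.

\begin{aux}\label{contact}
Let $p=\infty$, $0<s\le1/4$ and $\theta=s^{4m+2}$. Given a law $\rho$ on $\K_n$, call
$\ell$ \emph{bad for $\rho$} if $\rho\{\ell(X)>1-2s\}<\theta$. Then
\[
\sigma\{\ell\text{ is bad for }\rho\}\le C\big(s+\Delta(\rho)/(ns)\big).
\]
\fin
\end{aux}

\pf{Proof} Let $\cL\subset\K_n$ be a convex body, and put
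$t=\int\max_{\cL}\ell\,d\sigma(\ell)$. Consider the Minkowski average of the images of
$\cL$ under $\mathcal G$, with respect to Haar measure. By the Brunn--Minkowski
inequality its volume is at least $\vol\cL$. The group acts transitively on the
triples, so each $\ell$ has maximum $t$ on this average. The average therefore lies in
$t\K_n$, and
\begin{equation}\label{mink}
\mu(\cL)\le\Big(\int\max_{\cL}\ell\,d\sigma(\ell)\Big)^{2dn}.
\end{equation}

By Bernstein's inequality [17], for $X\in\K_n$,
\[
|\ell(X)-\ell'(X)|\le n|\omega-\omega'|+\|u-u'\|+\|z-z'\|.
\]
The two spheres have total dimension $2m-2$. Hence the triples can be partitioned
into at most $Cns^{1-2m}$ measurable cells such that $|\ell(X)-\ell'(X)|\le s$
whenever $\ell,\ell'$ share a cell and $X\in\K_n$.

Call a cell bad if it contains a bad triple. Say that $X$ \emph{touches} a cell if
$\ell(X)>1-s$ for some $\ell$ in it. Under $\rho$, each bad cell is touched with
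probability less than $\theta$. Let $T(X)$ be the set of bad cells touched by $X$.
A Bernoulli variable with mean at most $\theta$ has entropy at most $2\sqrt\theta$.
So the Shannon entropy of $T$ under $\rho$ is at most
$Cns^{1-2m}\sqrt\theta=Cns^2$.

For a possible value $S$ of $T$, let $\sigma_S$ be the total measure of the bad cells
outside $S$. The event $\{T=S\}$ lies in the convex body obtained from $\K_n$ by
imposing $\ell\le1-s$ throughout those cells. By (\ref{mink}),
$\mu\{T=S\}\le\exp(-2dns\,\sigma_S)$. The data-processing inequality now gives
\[
\Delta(\rho)\ge\sum_S\rho\{T=S\}\log\frac{\rho\{T=S\}}{\mu\{T=S\}}
\ge-Cns^2+2dns\,\E_\rho\sigma_T .
\]
Finally, $\E_\rho\sigma_T\ge(1-\theta)\,\sigma\{\ell\text{ is bad for }\rho\}$.\epf

The second auxiliary result is a form of the inequality in [11, Lemma 3.5 and
Theorem 4.6]. A proof is included for the laws needed here.

\begin{aux}\label{knothe}
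Let $0<\zeta\le1$. Let $P$ and $P'$ be the convolutions of two laws on $[-1,1]^k$
with $N(0,\zeta^2I)$, and suppose that $P$ is log-concave. Generate $Y\sim P$ and
$Y'\sim P'$ one coordinate at a time, by applying their conditional quantile
functions to the same independent uniform variables $U_1,\dots,U_k$. Let $P_i$ and
$P_i'$ be the conditional laws of $Y_i$ given $Y_{<i}$ and of $Y_i'$ given $Y'_{<i}$.
Let $\eps_i$ be the least $\Wd$-distance from $P_i'$ to a translate of $P_i$. Then,
with $\bar D=D(P'\|P)/k$,
\[
\frac1k\sum_{i=1}^k\E\,\eps_i\le C\big(\bar D^{1/2}+\bar D\big).
\]
\fin
\end{aux}

\pf{Proof} Each $P_i$ and $P_i'$ is the convolution of a law on $[-1,1]$ with
$N(0,\zeta^2)$. All densities are thus smooth and positive, and all entropies below
are finite. Write $a_i=\partial Y_i/\partial U_i$, $a_i'=\partial Y_i'/\partial U_i$
and $\lambda_i=a_i'/a_i$.

For $0\le t\le1$, the map from $U$ to $Z=(1-t)Y+tY'$ is triangular, with positive
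diagonal derivatives. Hence $h(Z)=\sum_i\E\log((1-t)a_i+ta_i')$. Let $e^{-\Phi}$ be
the density of $P$. Convexity of $\Phi$ gives
\begin{align*}
0\le\E\Phi(Z)-h(Z)&\le tD(P'\|P)+(1-t)h(Y)+th(Y')-h(Z)\\
&=tD(P'\|P)-\sum_i\E\big[\log(1-t+t\lambda_i)-t\log\lambda_i\big].
\end{align*}
The brackets are non-negative. Divide by $t$, let $t\downarrow0$ and apply Fatou's
lemma to obtain $\sum_i\E\Lambda(\lambda_i)\le D(P'\|P)$.

Given $U_{<i}$, the variable $Y_i$ is log-concave with variance at most $2$. Also,
$Y_i'-Y_i=\psi(Y_i)$ for a smooth function $\psi$ with $\psi'(Y_i)=\lambda_i-1$.
Bobkov's inequality [15] states that
\[
\min_a\E|\psi(\xi)-a|\le(3\operatorname{Var}\xi)^{1/2}\,\E|\psi'(\xi)|
\]
for every log-concave real variable $\xi$. Hence
$\E\eps_i\le\sqrt6\,\E|\lambda_i-1|$. Since $\Lambda(1+x)\ge x^2/(2+2|x|)$, one has
$|\lambda-1|\le\sqrt{2\Lambda(\lambda)}+2\Lambda(\lambda)$. Jensen's inequality
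completes the proof.\epf

\begin{aux}\label{stab}
Let $\beta_0=1/p$ for $2\le p<\infty$, and $\beta_0=1/(8m+9)$ for $p=\infty$. For
every law $\nu$ on $\K_n$ and every test functional $F$,
\[
|\E_\nu F-\kappa(n)\Tr F|\le C\delta^{\beta_0},\qquad\delta=(1+\Delta(\nu))/n .
\]
\fin
\end{aux}

\pf{Proof for $p<\infty$} The argument of [8] is used. The Clarkson--McCarthy
inequality [16] gives
\[
\|(X+Z)/2\|_p^p+\|(X-Z)/2\|_p^p\le1\qquad(X,Z\in\K_n).
\]
Suppose that compact sets $\mathcal A_1,\mathcal A_2\subset\K_n$ are at
$\|\cdot\|_p$-distance at least $\eps$. Their midpoints lie in
$(1-(\eps/2)^p)^{1/p}\K_n$, so the Brunn--Minkowski inequality yields
$\mu(\mathcal A_1)\mu(\mathcal A_2)\le e^{-cn\eps^p}$.

By (\ref{round}) and (\ref{lip}), $F$ is $C$-Lipschitz on $\K_n$ for $\|\cdot\|_p$.
If $F_0$ is a $\mu$-median of $F$, it follows that
$\mu\{|F-F_0|\ge\eps\}\le4e^{-cn\eps^p}$. After halving $c$, this gives
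$\E_\mu\exp(cn|F-F_0|^p)\le5$. The entropy inequality
$\E_\nu f\le\Delta(\nu)+\log\E_\mu e^f$ then gives $\E_\nu|F-F_0|^p\le C\delta$. The
same bound holds with $\mu$ in place of $\nu$. Therefore
\begin{equation}\label{uc}
|\E_\nu F-\E_\mu F|\le C\delta^{1/p},
\end{equation}
and (\ref{white}) applies. The proof of (\ref{uc}) is equally valid for $\B_n$ and
its uniform law.

\pf{Proof for $p=\infty$} Put $s=\delta^{\beta_0}$. Since $F$ is bounded, it may be
assumed that $s\le1/4$. Set
\[
\theta=s^{4m+2},\qquad\zeta=s\theta,\qquad k=\lceil s^3n\rceil ,
\]
so that $\delta=s^5\theta^2$. For a law $\rho$ on $\K_n$, let $\ell\rho$ denote the
law of $\ell(X)$ when $X\sim\rho$.

\emph{Step 1: noisy observations.} Draw $\ell_1,\dots,\ell_k$ independently from
$\sigma$. Given these forms, let $P$ and $P'$ be the laws of
$(\ell_i(X)+\zeta N_i)_{i\le k}$ for $X\sim\mu$ and $X\sim\nu$ respectively. Here the
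$N_i$ are independent standard Gaussian variables. By Pr\'ekopa's theorem $P$ is
log-concave, and by data processing $D(P'\|P)/k\le\delta/s^3=s^2\theta^2$. Apply
Auxiliary Proposition \ref{knothe} and average over the forms. This gives a
deterministic index $i\le k$ with
\begin{equation}\label{epsi}
\E\,\eps_i\le Cs\theta .
\end{equation}

Let $\mu_i$ be the posterior law of $X$ given $Y_{<i}$ under the prior $\mu$. Let
$\nu_i$ be the posterior law given $Y'_{<i}$ under the prior $\nu$. Then $P_i$ and
$P_i'$ are the convolutions of $\ell_i\mu_i$ and $\ell_i\nu_i$ with $N(0,\zeta^2)$.
The pair $(\mu_i,\nu_i)$ is a function of $(\ell_{<i},U_{<i})$, so it is independent
of $\ell_i$. Moreover, $\E\mu_i=\mu$ and $\E\nu_i=\nu$. Joint convexity of $\Wd$ gives
\begin{equation}\label{conv}
\int\Wd(\ell\mu,\ell\nu)\,d\sigma(\ell)\le\E\,\Wd(\ell_i\mu_i,\ell_i\nu_i).
\end{equation}

\emph{Step 2: the posteriors have small deficit.} Conditioning raises the mean deficit
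by the mutual information between $X$ and the observations. There are $i-1\le s^3n$
observations, each of variance at most $1+\zeta^2$. Hence
\[
\E\Delta(\nu_i)\le\Delta(\nu)+\tfrac12s^3n\log(1+\zeta^{-2})\le Cs^2n,
\]
and likewise $\E\Delta(\mu_i)\le Cs^2n$. By Auxiliary Proposition \ref{contact} and
independence, $\ell_i$ is bad for $\mu_i$ or for $\nu_i$ with probability at most $Cs$.

\emph{Step 3: the translation is small.} Suppose that $\ell_i$ is bad for neither law.
Let $\xi\sim\ell_i\mu_i$ and $\xi'\sim\ell_i\nu_i$. Removing the Gaussian noise moves
each law by at most $\zeta$ in $\Wd$. So there is a real $a$ with
$\Wd(\xi+a,\xi')\le\eps_i+2\zeta$.

If $a\ge0$, test this bound with the $1$-Lipschitz function $(x-1)_+$. It vanishes at
$\xi'$, while $\xi>1-2s$ with probability at least $\theta$. Thus
$\theta(a-2s)\le\eps_i+2\zeta$. If $a<0$, exchange the roles of $\xi$ and $\xi'$.
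In both cases
\[
\Wd(\xi,\xi')\le|a|+\eps_i+2\zeta\le6s+2\eps_i/\theta .
\]
When $\ell_i$ is bad for one of the laws, the distance is still at most $2$. From
(\ref{epsi}) and (\ref{conv}),
\begin{equation}\label{w1}
\int\Wd(\ell\mu,\ell\nu)\,d\sigma(\ell)\le Cs .
\end{equation}

\emph{Step 4: test functionals.} The functions $A\mapsto\re u^*Az$ span the real-linear
forms on $\mathbb C^{m_v\times m_y}$. The span of their squares contains
$|u^*Az|^2=\tr(A^*uu^*Azz^*)$. It therefore contains all Hermitian forms, because
tensor products of Hermitian matrices span the Hermitian matrices of order $d$.

Consider a continuous family of vectors, indexed by $(u,z)$, that spans a
finite-dimensional space. Its frame operator for the uniform law is invertible. So
every element of the space is an integral of the family against a bounded density
that depends linearly on the element. Applying this at each frequency gives
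\[
F(X)=\int\big(w_1(\ell)\,\ell(X)+w_2(\ell)\,\ell(X)^2\big)\,d\sigma(\ell),
\qquad|w_1|,|w_2|\le C .
\]
The functions $x$ and $x^2$ are $2$-Lipschitz on $[-1,1]$. Hence (\ref{w1}) gives
$|\E_\nu F-\E_\mu F|\le Cs$, and (\ref{white}) applies.\epf

\begin{aux}\label{transfer}
Let $R\ge2$ be an integer and $1/R\le\tau\le1/2$. Let $V_0\subset V_1$ and $V'$ be
Euclidean spaces of dimension at most $R$. Let $K_1\subset V_1$ and $K'\subset V'$ be
symmetric convex bodies lying between the centred balls of radii $1/R$ and $R$, and
put $K_0=K_1\cap V_0$. Suppose that linear maps $A:V_0\to V'$ and $B:V'\to V_1$ of
norm at most $1$ satisfy
\[
AK_0\subset K',\qquad BK'\subset K_1,\qquad
\|A\|_F^2,\ \|B\|_F^2\ge(1-\tau^2)R .
\]
Then for every random $X\in K_0$ there is a random $U\in K'$ such that
$X'=(1-\tau)AX+\tau U$ satisfies
\[
\Delta(X')\le\Delta(X)+C\tau R\log R .
\]
The deficits of $X$ and $X'$ are taken in $K_0$ and $K'$ respectively.\fin
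\end{aux}

\pf{Proof} Assume that $\Delta(X)<\infty$. Pad the singular values of $A$ with zeros
to a list of length $R$. At most $\tau R$ of them have square below $1-\tau$. Let
$V\subset V_0$ be spanned by the right singular vectors of the others. Then $V$ and
$AV$ have codimension at most $\tau R$ in $V_0$ and $V'$.

Let $U$ be independent of $X$ and uniform on a centred cube of side $R^{-2}$ in
$(AV)^\perp$. This cube lies in $K'$. Write $\Pi$ for the orthogonal projection onto
$V$. The component of $X'$ in $AV$ is $(1-\tau)A\Pi X$. Given $X$, the other component
is a translate of $\tau U$. By the chain rule,
\[
h(X')\ge h(\Pi X)+\tfrac32R\log(1-\tau)-3\tau R\log R .
\]
By subadditivity, $h(X)\le h(\Pi X)+\tau R\log(2R)$. Hence
\begin{equation}\label{ent}
h(X')\ge h(X)-C\tau R\log R .
\end{equation}

The same construction, applied to $B$ and a uniform point of $K'$, gives
\[
\log\vol K'\le\log\vol K_1+C\tau R\log R .
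\]
Since $\dim V_0\ge\|A\|_F^2$, the codimension of $V_0$ in $V_1$ is at most $\tau^2R$.
By Brunn's theorem, $K_0$ is the largest section of $K_1$ parallel to $V_0$. So
$\log\vol K_1\le\log\vol K_0+\tau^2R\log(2R)$. These two volume bounds and
(\ref{ent}) prove the claim.\epf

\pf{Proof of Proposition \ref{main}} If $p=2$, then $\B_n$ is a Euclidean ball of
dimension $dn$. Its coordinates are uncorrelated, with variance $1/(dn+2)$. The
uniform mean of $F$ is thus $n(dn+2)^{-1}\Tr F$, and (\ref{uc}) proves the claim with
$\kappa_2=1/d$.

From now on let $p>2$. Since $F$ is bounded, it suffices to treat large $n$ and
$\delta=(1+\Delta(\nu))/n\le1$. Put $r=\lceil\sqrt n\rceil$.

\emph{Step 1: tuples and windows.} For a tuple $\mathbf X=(X^0,\dots,X^{q-1})$ of
matrix functions, put $\|\mathbf X\|_p^p=q^{-1}\sum_a\|X^a\|_p^p$, with the maximum
when $p=\infty$. The Euclidean norm of a tuple is $\|\mathbf X\|_2$. For tuples of FIRs
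with $n$ taps, the bounds on $\|\cdot\|_p$ in (\ref{round}) hold with $qn$ in place of
$n$. This verifies the radius condition of Auxiliary Proposition \ref{transfer} in both
applications below.

The unit ball of such tuples contains the product of the $q$ individual unit balls,
with equality if $p=\infty$. For $p<\infty$, let $px$ be the dimension of one factor.
Integrating $\exp(-\sum_a\|X^a\|_p^p)$ shows that the ratio of the two volumes is
$q^{qx}\Gamma(1+x)^q/\Gamma(1+qx)$. By Stirling's formula, for real or complex taps,
\begin{equation}\label{prod}
\log\frac{\vol(\text{ball of tuples})}{\vol(\text{product of balls})}\le Cq\log n .
\end{equation}

For $q\ge2$, let $\one$ be the indicator of the arc $[0,2\pi/q)$. Let $\chi$ be its
convolution with the Fej\'er kernel of degree $qr-1$, and put
$\chi_a=\chi(\cdot-2\pi a/q)$. Then $\chi_a\ge0$, $\sum_a\chi_a=1$ and $\int\chi=1/q$.
The kernel has mass at most $C/\sqrt r$ outside $|t|\le1/(q\sqrt r)$. Translation by
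$t$ changes $\one$ by at most $\min(|t|,2/q)$ in $L^1$. Since
$\chi(1-\chi)\le|\chi-\one|$, it follows that
\begin{equation}\label{win}
\int|\chi-\one|\le\frac{C}{q\sqrt r},\qquad
1-\frac C{\sqrt r}\le q\int\chi^2\le1 .
\end{equation}

A common shift of all lags preserves norms, volumes, the class of test functionals and
$\Tr F$. Auxiliary Proposition \ref{stab} therefore applies to any interval of lags.

\emph{Step 2: convergence of $\kappa(n)$.} Let $n^2\le\tilde n\le n^4$ and
$q=\lfloor\tilde n/(n+2r)\rfloor$. For large $n$,
$q(n+2r)\le\tilde n\le q(n+3r)$. Define a map $S$ on tuples, and compute its adjoint:
\[
(S\mathbf X)(\omega)=\sum_{a=0}^{q-1}\chi_a(\omega)X^a(q\omega),\qquad
(S^*Z)^a(q\omega)=\sum_{l=0}^{q-1}(\chi_aZ)(\omega+2\pi l/q).
\]
Both right-hand sides are convex combinations, so $S$ and $S^*$ are contractions for
$\|\cdot\|_\infty$. For every finite $p\ge2$, Jensen's inequality gives
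\[
\|S\mathbf X\|_p^p\le\sum_a\int\chi_a(\omega)|X^a(q\omega)|_p^p=\|\mathbf X\|_p^p,
\qquad
\|S^*Z\|_p^p\le\sum_a\int\chi_a|Z|_p^p=\|Z\|_p^p .
\]

Let $V_0$ and $V_1$ consist of the tuples of complex FIRs with lags in $[0,n)$ and
$[-2r,n+3r)$ respectively. Let $V'$ consist of the complex FIRs with lags in
$[-qr,\tilde n-qr)$. The map $S$ sends lag $k$ to lags $qk+k'$ with $|k'|<qr$. The map
$S^*$ sends it to the integers of the form $(k+k')/q$. Thus $SV_0\subset V'$ and
$S^*V'\subset V_1$.

Take $A=S|_{V_0}$, $B=S^*|_{V'}$ and $R=2dq(n+5r)$, and let $K_1$, $K'$ be the unit
balls of $\|\cdot\|_p$. The tuples with one non-zero entry, equal to $\sqrt q$ or
$j\sqrt q$, in one tap form an orthonormal basis of $V_0$. Each has an image of squared
norm $q\int\chi^2$. The projection of $B$ onto $V_0$ is $A^*$. By (\ref{win}),
\[
\|B\|_F^2\ge\|A\|_F^2=2dqn\cdot q\int\chi^2\ge(1-Cn^{-1/4})R .
\]
So Auxiliary Proposition \ref{transfer} applies with $\tau=Cn^{-1/8}$.

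Let the components of $\mathbf X$ be independent and uniform on $\K_n$. By
(\ref{prod}) and $\log R\le C\log n$, the resulting point $X'$ of a shifted copy of
$\K_{\tilde n}$ satisfies
\[
(1+\Delta(X'))/\tilde n\le Cn^{-1/8}\log n\le Cn^{-1/9}.
\]
Auxiliary Proposition \ref{stab}, with $F=\|\cdot\|_2^2$, gives
$|\E\|X'\|_2^2-d\kappa(\tilde n)|\le Cn^{-\beta_0/9}$. On the other hand,
$\|X'-S\mathbf X\|_2\le C\tau$. The components of $\mathbf X$ are independent and
centred, so $\E\|S\mathbf X\|_2^2=d\kappa(n)\,q\int\chi^2$. Consequently,
\[
|\kappa(n)-\kappa(\tilde n)|\le Cn^{-\beta_0/9}\qquad(n^2\le\tilde n\le n^4).
\]
Any $\tilde n\ge n^2$ is reached from $n$ through $n^2,n^4,n^8,\dots$ and one last step
of this kind. The errors sum to at most $Cn^{-\beta_0/9}$. Hence $\kappa(n)$ is a Cauchy
sequence, and its limit $\kappa_p$ satisfies
\begin{equation}\label{rate}
|\kappa(n)-\kappa_p|\le Cn^{-\beta_0/9}.
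\end{equation}

\emph{Step 3: real taps.} Now take the window with $q=2$, for which
$\chi(-\omega)=1-\chi(\omega)$. Write $Z^\sharp(\omega)=\overline{Z(-\omega)}$, with
entrywise conjugation. An FIR has real taps exactly when $Z^\sharp=Z$. On pairs of real
FIRs define a new map $S$, whose adjoint is as shown:
\[
S(X^0,X^1)=\chi X^0+(1-\chi)X^1,\qquad
S^*Z=\big(\chi Z+(1-\chi)Z^\sharp,\ (1-\chi)Z+\chi Z^\sharp\big).
\]
For a real FIR, $|X(\omega)|_p$ is even in $\omega$, so
$\int\chi|X|_p^p=\frac12\|X\|_p^p$. Also $\|Z^\sharp\|_p=\|Z\|_p$. By convexity, $S$ and
$S^*$ are again contractions for every $2\le p\le\infty$.

Let $V_0$ and $V_1$ consist of the real pairs with lags in $[0,n)$ and $[-4r,n+4r)$. Let
$V'$ consist of the complex FIRs with lags in $[-2r,n+2r)$, and put $R=2d(n+8r)$. With
$A$, $B$, $K_1$ and $K'$ defined as before,
\[
\|B\|_F^2\ge\|A\|_F^2=2dn\cdot2\int\chi^2\ge(1-Cn^{-1/4})R .
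\]
Again Auxiliary Proposition \ref{transfer} applies with $\tau=Cn^{-1/8}$.

Let $X^0$ and $X^1$ be independent with law $\nu$. By (\ref{prod}), the pair has deficit
at most $2\Delta(\nu)+C\log n$. The resulting point $X'$ of a shifted copy of
$\K_{n+4r}$ thus has deficit at most $Cn(\delta+n^{-1/9})$. By Auxiliary Proposition
\ref{stab} and (\ref{rate}),
\begin{equation}\label{last}
|\E F(X')-\kappa_p\Tr F|\le C(\delta+n^{-1/9})^{\beta_0}.
\end{equation}

Put $Z=\one X^0+(1-\one)X^1$. At each frequency, $Z(\omega)$ has the law of
$X^0(\omega)$. Hence $\E F(Z)=\E_\nu F$. Moreover,
$S(X^0,X^1)-Z=(\chi-\one)(X^0-X^1)$. H\"older's inequality, $|\chi-\one|\le1$ and
(\ref{win}) give
\[
\|X'-Z\|_2\le C\tau+C\Big(\int|\chi-\one|\Big)^{1/2-1/p}
\le Cn^{-(1/2-1/p)/4}.
\]
Combine this with (\ref{lip}), (\ref{last}) and $\delta\ge1/n$. The result is
(\ref{maineq}), with
\[
\beta=\min\{\beta_0/9,\ (1/2-1/p)/4\}.
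\]
\epf

\pf{Proof of Proposition \ref{avg}} \textbf{(a)} Expanding (\ref{mse}) gives
\[
\J(G;H_X)-\J(G;H_0)=\gamma^2\|(G\otimes\phi_1^{\mathrm T})\rvec X\|_2^2
-2\gamma\re\langle G^*(H_I-GH_0)\phi_y\phi_1^*,X\rangle .
\]
The right-hand side equals $L(G)F(X)$ for a test functional $F$ with
$L(G)\Tr F=\gamma^2\|G\otimes\phi_1^{\mathrm T}\|_2^2$. Apply Proposition \ref{main}.

\noindent\textbf{(b)} Suppose that the event $\{F-\kappa_p\Tr F>\eps\}$ has probability
$\pi_0>0$. The uniform law on this event has deficit $-\log\pi_0$. By (\ref{maineq}),
$\eps\le C((1-\log\pi_0)/n)^\beta$, so $\pi_0\le\exp(1-cn\eps^{1/\beta})$. The same
argument applies to $-F$, and $2\exp(1)<6$.\epf

\pf{Proof of Proposition \ref{weight}} Here $p=\infty$ and
$\kappa_\infty=\lim\kappa(n)$.

\emph{Upper bound.} Under $\mu$, the value $A$ of $X$ at frequency zero has a log-concave
density. This density is supported in $\{\|A\|\le1\}$ and is invariant under left and
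right multiplication by unitaries. The law of $A$ is therefore a mixture of uniform laws
on invariant convex bodies $\cL\subset\{\|A\|\le1\}$, namely the level sets of the
density.

Let $f(A)=A-AA^*A$ and $0<\eps<1$. The map $A\mapsto A-\eps f(A)$ replaces each singular
value $x$ by $(1-\eps)x+\eps x^3$, so it is injective. It multiplies $A\in\cL$ on the
left by a contraction, which is a convex combination of unitaries. So it maps $\cL$ into
itself, and $\int_{\cL}\det(I-\eps f'(A))\,dA\le\vol\cL$. Letting $\eps\downarrow0$ gives
$\int_{\cL}\operatorname{div}f\,dA\ge0$.

The derivative of $AA^*A$ in the direction $Z$ is $ZA^*A+AA^*Z+AZ^*A$. The first two terms
have real traces $2m_v\|A\|_F^2$ and $2m_y\|A\|_F^2$. The third is conjugate-linear and
has real trace zero. Hence $\operatorname{div}f=2d-2m\|A\|_F^2$. It follows that
$d\kappa(n)=\E\|A\|_F^2\le d/m$ for every $n$.

\emph{Lower bound.} Fix an integer $\lambda\ge2$ and $\lambda n$ equally spaced
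frequencies $\omega_i$. The lemma of M. Riesz [17] states that a real trigonometric
polynomial $T$ of degree at most $k$ with $T(0)=\max|T|$ satisfies $T(t)\ge T(0)\cos kt$
for $|t|\le\pi/k$. Apply it to $T(t)=\re(e^{j(n-1)t}u^*X(\omega+2t)z)$, where
$(\omega,u,z)$ attains $\|X\|_\infty$. This gives
\begin{equation}\label{samp}
\max_i\|X(\omega_i)\|\ge\cos\big(\pi/(2\lambda)\big)\,\|X\|_\infty .
\end{equation}

Let $\Xi$ be an $m_v\times m_y$ matrix of independent circular complex Gaussian entries
of unit variance. For unit vectors and $\eps>0$,
\[
\|uz^*-u'z'^*\|_F^2\le(1+\eps)\|u-u'\|^2+(1+1/\eps)\|z-z'\|^2 .
\]
The Sudakov--Fernique inequality and Gaussian concentration [18] therefore give
\begin{equation}\label{gauss}
\E\|\Xi\|\le\sqrt{(1+\eps)m_v}+\sqrt{(1+1/\eps)m_y},\qquad
\mathbb P\{\|\Xi\|>\E\|\Xi\|+2\}\le e^{-4}.
\end{equation}

Put $s=\cos^2(\pi/(2\lambda))/(\E\|\Xi\|+2)^2$. Let $Z$ be an FIR whose $n$ taps are
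independent copies of $\sqrt{s/n}\,\Xi$. Each $Z(\omega_i)$ has the law of
$\sqrt s\,\Xi$. By Royen's theorem [19], the centred Gaussian measure of an intersection
of symmetric convex sets is at least the product of their measures. Together with
(\ref{samp}) and (\ref{gauss}), this yields
\[
\mathbb P\{Z\in\K_n\}\ge(1-e^{-4})^{\lambda n}.
\]

Let $\varrho$ be the radius of the centred Euclidean ball with the same volume as $\K_n$.
Among sets of that volume, the ball has the least second moment and the greatest
probability of containing $Z$. The first property gives $\varrho^2\le dst_n$, where
$t_n=(1+1/(dn))\kappa(n)/s$. Suppose that $t_n<1$. The second property and Chernoff's
bound for a sum of $dn$ exponential variables give
\[
\mathbb P\{Z\in\K_n\}\le\mathbb P\{\|Z\|_2^2\le dst_n\}\le e^{-dn\Lambda(t_n)}.
\]
Letting $n\to\infty$ shows that
\begin{equation}\label{alt}
\kappa_\infty\ge s\qquad\text{or}\qquad
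d\,\Lambda(\kappa_\infty/s)\le-\lambda\log(1-e^{-4}),
\end{equation}
where $\Lambda(0)=+\infty$.

Take $\lambda=4$ and $\eps=1$. Since $m\ge2$, one has
$\E\|\Xi\|+2\le(2+\sqrt2)\sqrt m$, so $s\ge0.073/m$. Also,
$-4\log(1-e^{-4})<0.08<\Lambda(0.6)$, and $\Lambda$ is decreasing on $(0,1)$. Hence
$\kappa_\infty\ge0.6s>1/(25m)$.

Finally, let $m_v/m_y\to\infty$, and take $\eps=(m_y/m_v)^{1/2}$. Then
$\E\|\Xi\|+2\le(1+o(1))\sqrt m$ and $d\to\infty$. For fixed $\lambda$, (\ref{alt}) gives
$\liminf m\kappa_\infty\ge\cos^2(\pi/(2\lambda))$. Now let $\lambda\to\infty$. The case
$m_v/m_y\to0$ follows by transposition.\epf

\pf{Proof of Proposition \ref{joint}} Fix $X\in\B_n$. The signals are independent and
uniform on Euclidean balls of dimensions $m_yn$ and $m_vn$. The conditional mean of
$\|e\|_2^2$ is thus
\[
\frac{n\gamma_y^2}{m_yn+2}\|(H_I-GH_X)W_y^{-1}\|_2^2
+\frac{n\gamma_v^2}{m_vn+2}\|GW_v^{-1}\|_2^2=\J(G;H_X)+O(1/n),
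\]
uniformly in $X$. Since $\|X\|_\infty\le1$, the function $\|e\|_2^2$ is Lipschitz in
$(\bar y,\bar v)$, with a constant independent of $X$ and $n$. Apply concentration on a
Euclidean ball [18] to each signal in turn. A deviation of $\eps$ from the conditional
mean then has probability at most $C_1e^{-c_1n\eps^2}$, uniformly in $X$. Both claims now
follow from Proposition \ref{avg}.\epf

\pf{Proof of Proposition \ref{sdp}} \textbf{(a)} At each frequency,
$\|G\otimes\phi_1^{\mathrm T}\|_F^2=\|G\|_F^2\|\phi_1\|_F^2$. Hence
$\eta_p(\Theta Y)=\tr([\,I\ \ \Theta\,]M[\,I\ \ \Theta\,]^{\mathrm T})$, where $M$ is real
and positive semidefinite. By a Schur complement, the constraint of the SDP is equivalent
to $P\ge[\,I\ \ \Theta\,]M[\,I\ \ \Theta\,]^{\mathrm T}$. This is the reduction used in
[1, Section 5].

\noindent\textbf{(b)} Let $\hat\eta$ be the criterion with weight $\hat\kappa$, and put
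$t=\hat\kappa/\kappa_\infty$. Both terms of (\ref{eta}) are non-negative, so
$\min(1,t)\,\eta_\infty\le\hat\eta\le\max(1,t)\,\eta_\infty$. The claim follows from the
optimality of $\widehat\Theta$ for $\hat\eta$.\epf

\pf{Proof of Proposition \ref{zero}} \textbf{(a)} Apply Proposition \ref{avg}(b), or
Proposition \ref{joint}, to both estimators, with tolerance
$(\eta_p(G_2)-\eta_p(G_1))/3$.

\noindent\textbf{(b)} The term $\|G\phi_v\|_2^2$ makes $\eta_p$ strictly convex, so its
minimizer over a convex set is unique. If $G_{av}\ne G_M$, then
$\eta_p(G_{av})<\eta_p(G_M)$.\epf

\pf{Proof of Proposition \ref{ex}} Here
$e=(1-g)\bar y_1-0.3\,gX\bar y-g\bar v$. The worst-case squared error is
$(|1-g|+0.35|g|)^2$. Indeed, the triangle inequality gives this bound, and it is attained
with $X=\pm[\,1\ \ 0\,]$ and signals proportional to one unit pulse. The same argument
gives the same value for the upper bound $\J_\infty^a$ used in [1]. The minimum is
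$0.1225$, attained only at $g=1$.

From (\ref{sub}) and (\ref{eta}),
\[
2\eta^b(g)=(1-g)^2+0.185\,g^2,\qquad 2\eta_\infty(g)=(1-g)^2+ag^2,
\]
where $a=0.005+0.18\,\kappa_\infty$. Proposition \ref{weight} gives $0<a\le0.065$.

The unconstrained minimizer of $\eta^b$ is $g_b=1/1.185=200/237$. Its worst-case squared
error is $(107/237)^2$, which lies strictly between $0.1225$ and $0.245$. So $g_b$ is
admissible. Furthermore,
\[
2\eta_\infty(g_b)-2\eta_\infty(1)=\frac{37\,(37-437a)}{237^2}>0 .
\]
The unique minimizer of $\eta_\infty$ is $1/(1+a)$, which lies in $(g_b,1)$. The
worst-case error is strictly decreasing on $[0,1]$. This gain is therefore admissible and
has a smaller worst-case error than $g_b$. The point-wise claims follow from Proposition
\ref{zero}(a).\epf

\end{document}
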